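# Powering RCTs for marginal effects without assumptions on how the treatment acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prognostic score adjustment is used to justify smaller randomized clinical trials (RCTs). Historical data describe only the control arm, and existing sample size formulas fill the gap with unverifiable assumptions about the treated arm. We determine the smallest sample size that guarantees power without them. For bounded outcomes, a smooth marginal effect and any closed convex class of admissible treatments, we find its exact leading constant over all designs, including response-adaptive ones, and all tests with strict type I error control. For a binary endpoint and an unrestricted treatment, the constant has an explicit formula. It is attained by letting the prognostic score set the randomization probability, with an estimator whose variance is exactly the same for all treatments having the target effect. If the effect is defined on the enrolled participants, the usual constant-effect sample size suffices for every treatment if and only if the control risks span at most one half. For continuous endpoints, nonnegative correlation between the potential outcomes guarantees a saving for the population effect if and only if the score explains more than half of the control variance.

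## 1. Introduction

The size of an RCT is usually chosen when much is known about patients under standard care and little about the new treatment. Prognostic score adjustment exploits this situation. A model of the control outcome is trained on historical data, and its predictions are used as a covariate in the trial (Schuler et al., 2022). Randomization protects the type I error rate. It does not protect the power of a trial that has been made smaller in anticipation of the gain.

Even perfect knowledge of the control arm leaves this risk in place. Consider a difference in means under 1:1 randomization, with outcome variance $\sigma^2$ and residual variance $\kappa^2$. Under a constant effect, adjustment lowers the asymptotic variance from $4\sigma^2$ to $4\kappa^2$. Under a heterogeneous effect, the gains in the two arms can cancel completely (Schuler, 2022; Hammerschmied et al., 2026).

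Existing power calculations therefore restrict the treatment. Li et al. (2023) evaluate the gain under the sharp null. Schuler (2022) recommends assuming that the two conditional means are nonnegatively correlated. Højbjerre-Frandsen, van der Laan and Schuler (2025), whose work is our starting point, treat general marginal effects with the plug-in estimator of Rosenblum and van der Laan (2010). They assume nonnegatively correlated potential outcomes, together with bounds on the treated-arm variances, and obtain $2\sigma^2+4\kappa^2$ in the example above. Each formula concerns a given design and estimator. None says whether its assumptions are needed, or how small a trial could safely be.

Optimal design is well understood at a single distribution. There the efficiency bound of Hahn (1998) is minimized by Neyman allocation within covariate strata (Hahn et al., 2011; Zhang et al., 2023), and adaptive designs cannot improve on it (Armstrong, 2022). That bound depends on the unknown treated arm. Rosenman and Owen (2021) choose allocations by minimax regret, using observational data on both arms. Sudijono et al. (2026) and Hull (2026) study minimax estimation when only bounds on the outcomes are known. Sharp variance bounds for the effect among the enrolled participants are due to Robins (1988) and Aronow et al. (2014).

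In this paper we find the smallest sample size that can be promised from control data. We first characterize it for a general class of treatments and show that a non-adaptive trial attains it. We then solve the problem for binary, continuous and nonnegative endpoints. Two of the answers are positive where the cancellation above suggests a negative one. For a binary endpoint, an informative score yields a guaranteed saving unless the two marginal risks sum to one. For the effect among the enrolled participants, the entire constant-effect saving is often guaranteed. We close with practical guidance and a numerical illustration. Proofs are in the appendices.

## 2. Setting and notation

A participant has covariates $W$ in a compact metric space $\mathcal W$ and potential outcomes $Y(0),Y(1)$ in a compact set $\mathcal Y\subset\mathbb R$. We observe $W$, the assignment $A\in\{0,1\}$ and $Y=Y(A)$. Let $\mathcal P$ be the set of laws of $(W,Y(0),Y(1))$. It is compact under the Wasserstein-1 distance $d$, taken with respect to the sum of the coordinate distances. The law $P^a$ of $(W,Y(a))$ is called an *arm law* of $P$. We write

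$$
\mu_a=\mathbb E[Y(a)\mid W],\quad s_a^2=\operatorname{Var}(Y(a)\mid W),\quad \sigma_a^2=\operatorname{Var}Y(a),\quad \kappa_a^2=\mathbb E s_a^2 .
$$

Thus $\mu_0$ is the prognostic score, and $R^2=1-\kappa_0^2/\sigma_0^2$ is the share of control variance that it explains.

The marginal effect is $\psi(P)=r(\Psi_1(P),\Psi_0(P))$, where $\Psi_a(P)=\mathbb E_PY(a)$. A trial is planned at fixed values $\Psi_1,\Psi_0$, with $\Psi=r(\Psi_1,\Psi_0)$. We assume that $r$ is continuously differentiable near this point, and that

$$
b_1=\partial r/\partial\Psi_1>0,\qquad b_0=-\partial r/\partial\Psi_0>0
$$

there. This covers the difference in means, the rate ratio and the odds ratio. Put $X_a=b_a(Y(a)-\Psi_a)$.

Knowledge at the design stage is represented by a **planning class**. This is a nonempty closed convex set $\mathcal C\subset\mathcal P$ whose members have means $\Psi_1,\Psi_0$, and in which membership depends only on the two arm laws. The main example fixes the control law and the treated mean, and nothing else.

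A **procedure** consists of a design and a test. The design chooses $A_1,\dots,A_n$ in order. Each choice may depend on all of $W_1,\dots,W_n$, on earlier assignments and outcomes, and on an independent random seed. The test is any function of the observed data and the seed. Both may use $\mathcal C$, and hence the historical data, in any way. Stratification, matching, response-adaptive randomization and machine learning analyses are all included.

## 3. Estimating marginal effects under covariate-dependent randomization

Suppose participants are independently assigned to arm $a$ with probability $\pi_a(W)\in(0,1)$. For fixed working means $m_a(W)$, the augmented inverse probability weighted estimator is

$$
\hat\Psi_a=\frac1n\sum_{i=1}^n\Big[m_a(W_i)+\frac{1(A_i=a)}{\pi_a(W_i)}\{Y_i-m_a(W_i)\}\Big],\qquad \hat\Psi=r(\hat\Psi_1,\hat\Psi_0).\tag{1}
$$

Each $\hat\Psi_a$ is unbiased. The linearization $b_1(\hat\Psi_1-\Psi_1)-b_0(\hat\Psi_0-\Psi_0)$ is the average of

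$$
\frac{A(X_1-u)}{\pi_1}-\frac{(1-A)(X_0-u)}{\pi_0},\qquad u=\pi_0b_1(m_1-\Psi_1)+\pi_1b_0(m_0-\Psi_0).
$$

Every function $u(W)$ arises in this way, by taking $m_a=\Psi_a+u/b_a$. If $P$ has means $\Psi_1,\Psi_0$, this summand has variance

$$
Q_{\rm pop}(P;\pi,u)=\mathbb E\Big[\frac{(X_1-u)^2}{\pi_1}+\frac{(X_0-u)^2}{\pi_0}\Big].
$$

The part of the variance caused by randomization alone is

$$
Q_{\rm sam}(P;\pi,u)=Q_{\rm pop}(P;\pi,u)-\mathbb E(X_1-X_0)^2=\mathbb E\frac{(\pi_0X_1+\pi_1X_0-u)^2}{\pi_0\pi_1}.
$$

Their infima over $(\pi,u)$ are, by Lemma 6,

$$
v_{\rm pop}(P)=b_0^2\sigma_0^2+b_1^2\sigma_1^2+2b_0b_1\{\mathbb E[s_0s_1]-\operatorname{Cov}(\mu_0,\mu_1)\},\tag{2}
$$

$$
v_{\rm sam}(P)=2b_0b_1\,\mathbb E\big[s_0s_1+\operatorname{Cov}(Y(0),Y(1)\mid W)\big].\tag{3}
$$

For comparison, an unadjusted trial with the best constant allocation has variance $V_{\rm un}=(b_0\sigma_0+b_1\sigma_1)^2$.

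### 3.1 Prospective power

Fix a one-sided level $\alpha$ and a power $1-\gamma$, with $\alpha,\gamma\in(0,\frac12)$. Let $z=z_{1-\alpha}+z_{1-\gamma}$ be the sum of the normal quantiles. The null value is $\psi_0=\Psi-\theta\Delta$ and the target effect is $\psi_1=\psi_0+\Delta$, where $\theta\in[0,1]$ is fixed. Taking $\theta=1$ places the planning class at the target. Taking $\theta=0$ and $\Psi_1=\Psi_0$ describes a superiority trial with a small target effect. A tolerance $\eta\ge0$ allows small departures from $\mathcal C$.

For the **population effect**, participants are independent draws from $P$. We require the rejection probability to be

* at most $\alpha$ for every $P\in\mathcal P$ with $\psi(P)\le\psi_0$;
* at least $1-\gamma$ for every $P$ with $\psi(P)\ge\psi_1$ and $d(P,\mathcal C)\le\eta$.

For the **sample effect**, the covariates and both potential outcomes of the $n$ participants form a fixed table. We impose the same requirements on every table, with $P$ its empirical law and with probabilities taken over the randomization.

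In both cases the level must hold in finite samples, even if the historical data are irrelevant. Let $N_{\rm pop}(\Delta,\eta)$ and $N_{\rm sam}(\Delta,\eta)$ be the least $N$ such that a procedure meeting the requirements exists for every $n\ge N$.

**Theorem 1.** *Let $\mathcal C$ be a planning class. For $\bullet\in\{\mathrm{pop},\mathrm{sam}\}$, put $V_\bullet=\max_{P\in\mathcal C}v_\bullet(P)$.*

*(i) The guaranteed sample size satisfies*

$$
\lim_{\eta\downarrow0}\ \limsup_{\Delta\downarrow0}\ \big|\Delta^2N_\bullet(\Delta,\eta)-z^2V_\bullet\big|=0 .
$$

*If $\theta=1$, then also $\Delta^2N_{\rm pop}(\Delta,0)\to z^2V_{\rm pop}$.*

*(ii) For every $\varepsilon>0$ there are fixed continuous $\pi,m_0,m_1$ with the following property. If $\eta$ and then $\Delta$ are small enough, a test based on (1) meets both requirements for all $n\ge z^2(V_\bullet+\varepsilon)/\Delta^2$.*

*(iii) Consider all designs and all estimators that are unbiased for $b_1\Psi_1(P)-b_0\Psi_0(P)$ throughout $\mathcal P$. For every $n$, the infimum of their largest variance over $\mathcal C$ is exactly $V_{\rm pop}/n$.*

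The proof is in Appendix A. Its population lower bound at a single law is a version of Armstrong's (2022) result, reproved in the form needed here. Part (ii) shows that learning about the treatment during the trial cannot improve the guarantee.

## 4. Leveraging a prognostic model

We now fix the control law $P^0$ and evaluate the guarantee. Formula (2) shows what the worst treatment looks like. If $Y(1)-\Psi_1$ is a negative multiple of $Y(0)-\Psi_0$, then $v_{\rm pop}=V_{\rm un}$ and the score is worthless. A guaranteed saving must come from something that excludes this mirror image. The range of the endpoint is often enough.

### 4.1 Binary endpoints

Let $\mathcal Y=\{0,1\}$, $0<\mu_0<1$ almost surely, and $0<\Psi_1<1$. Let $\mathcal C_{\rm bin}$ contain every law with control law $P^0$ and treated mean $\Psi_1$. It makes no assumption about who is helped or harmed. Define

$$
\nu_c(W)=\sqrt{c^2+(1-2c)\mu_0(W)},\qquad F(c)=\mathbb E\,\nu_c(W)-(1-2\Psi_1)(\Psi_0-c).
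$$

**Theorem 2.** *(i) Use (1) with the constant working means $m_1=\frac12$ and $m_0=c$. For every allocation $\pi$, every $n$ and every $P\in\mathcal C_{\rm bin}$,*

$$
n\operatorname{Var}(b_1\hat\Psi_1-b_0\hat\Psi_0)=\mathbb E\Big[\frac{b_1^2}{4\pi_1(W)}+\frac{b_0^2(Y(0)-c)^2}{\pi_0(W)}\Big]-\big\{b_1(\tfrac12-\Psi_1)+b_0(\Psi_0-c)\big\}^2.\tag{4}
$$

*In particular, the variance depends on the treatment only through $\Psi_1$.*

*(ii) The function $F$ has a unique minimizer $c^*\in\mathbb R$, and*

$$
V_{\rm pop}=b_0^2\sigma_0^2+b_1^2\sigma_1^2+b_0b_1F(c^*).\tag{5}
$$

*The variance (4) equals $V_{\rm pop}$ when $c=c^*$ and*

$$
\pi_1(W)=\frac{b_1}{b_1+2b_0\,\nu_{c^*}(W)}.\tag{6}
$$

*(iii) We have $V_{\rm un}/2\le V_{\rm pop}\le V_{\rm un}$. The upper bound is an equality if and only if $\mu_0$ is constant or $\Psi_0+\Psi_1=1$.*

*(iv) If $\Psi_0=\Psi_1=p$ and $b_0=b_1$, then, as $\|\mu_0-p\|_\infty\to0$,*

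$$
V_{\rm pop}/V_{\rm un}=1-(1-2p)^2R^2+o(R^2).
$$

The proofs for this section are in Appendix B. Identity (4) rests on $(Y-\frac12)^2=\frac14$, the midpoint centering familiar from minimax estimation with bounded outcomes. Part (ii) shows that this invariance costs nothing: no design or analysis has a better worst case. The optimal estimator contains no outcome regression, and the score enters only through the randomization.

A constant effect would give the relative saving $R^2$. By (iv), a weak score retains the fraction $(1-2p)^2$ of this saving against every treatment. The fraction is 64% at an event rate of 10%, and 81% at 5%. Under 1:1 randomization a weak score guarantees nothing, because $\mu_1=2p-\mu_0$ is then a possible treated risk and makes $u=0$ optimal.

More can be guaranteed for the sample effect. Write $\operatorname{sp}(\mu_0)=\operatorname{ess\,sup}\mu_0-\operatorname{ess\,inf}\mu_0$.

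**Theorem 3.** *Consider $\mathcal C_{\rm bin}$ with $\Psi_1=\Psi_0$ and $b_0=b_1=b$.*

*(i) We have $V_{\rm sam}\ge4b^2\kappa_0^2$, with equality if and only if $\operatorname{sp}(\mu_0)\le\frac12$.*

*(ii) Let $\rho$ be any score with values in an interval $[l,l+\frac12]$. Use 1:1 randomization and $m_0=m_1=\rho$. Then every binary table satisfies*

$$
n\operatorname{Var}(\hat\Psi_1-\hat\Psi_0)\le\frac4n\sum_i\{y_i(0)-\rho(w_i)\}^2+\frac{1-4l}{n}\sum_i\{y_i(1)-y_i(0)\}.\tag{7}
$$

*(iii) Suppose $\mu_0$ is continuous and $\operatorname{sp}(\mu_0)\le z_{1-\alpha}/(2z)$. Then the constant $4b^2\kappa_0^2$ also suffices, in the sense of Theorem 1(ii), when the level is required on every null table and the power under every population alternative.*

Since $4b^2\kappa_0^2$ is the constant-effect variance, part (i) says exactly when the customary reduced sample size needs no assumption on the treatment. The condition holds, for example, whenever all control risks are below 50%. Part (iii) lets a sponsor keep a population target effect while testing the sample effect. For $\alpha=0.025$ and 80% power, its threshold is about $0.35$.

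### 4.2 Continuous and nonnegative endpoints

For other endpoints a power calculation must specify $\sigma_1>0$. Let $\mathcal C_\tau$ contain the laws with control law $P^0$, treated mean $\Psi_1$ and treated variance $\sigma_1^2$ whose arm laws are compatible with $\operatorname{Corr}(Y(0),Y(1))\ge\tau$. The value $\tau=-1$ imposes no restriction, and $\tau=0$ is the correlation assumption of Højbjerre-Frandsen et al. (2025). Suppose $0<R<1$, and put $\chi=\arcsin R$ and $\omega=\arccos\tau$.

**Theorem 4.** *Suppose $\mathcal Y$ is large enough to contain the values of*

$$
Y_\varphi=\Psi_1+\sigma_1\Big\{\cos\varphi\,\frac{Y(0)-\mu_0}{\kappa_0}+\sin\varphi\,\frac{\mu_0-\Psi_0}{R\sigma_0}\Big\},\qquad|\varphi|\le\chi .
$$

*Then, for $\mathcal C_\tau$,*

$$
V_{\rm pop}=b_0^2\sigma_0^2+b_1^2\sigma_1^2+2b_0b_1\sigma_0\sigma_1\cos\big((2\chi-\omega)_+\big),
$$

$$
V_{\rm sam}=4b_0b_1\kappa_0\sigma_1\cos\big((\chi-\omega)_+\big).
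$$

*In particular, $V_{\rm pop}<V_{\rm un}$ if and only if $\tau>1-2R^2$.*

The bound $2\sigma^2+4\kappa^2$ from the introduction improves on $4\sigma^2$ only when $R^2>\frac12$. Theorem 4 shows that no procedure can lower this threshold on the strength of nonnegative correlation. For the sample effect, the guarantee with no correlation assumption is $4b_0b_1\kappa_0\sigma_1$. In the introductory example this is $4\kappa\sigma$, the geometric mean of the unadjusted and constant-effect variances.

Nonnegativity, which is automatic for rate ratios, can also exclude the mirror image.

**Theorem 5.** *Let $\mathcal Y=[0,M]$ and $\kappa_0,\Psi_1,\sigma_1>0$. Let the planning class fix only $P^0,\Psi_1$ and $\sigma_1$. There are $k>0$ and $t$ with*

$$
k\,\mathbb E(t-\mu_0)_+=\Psi_1,\qquad k^2\{\kappa_0^2+\operatorname{Var}[(t-\mu_0)_+]\}=\sigma_1^2 .
$$

*Put $\pi_1/\pi_0=kb_1/b_0$ and $g=(\mu_0-t)_+$. Then*

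$$
V_{\rm pop}\le\frac{b_0^2\sigma_0^2}{\pi_0}+\frac{b_1^2\sigma_1^2}{\pi_1}-\frac{\pi_1}{\pi_0}b_0^2\operatorname{Var}g ,\tag{8}
$$

*with equality in the limit $M\to\infty$. This allocation and $u=\pi_1b_0(g-\mathbb Eg)$ guarantee (8).*

Only the part of the score above the threshold $t$ contributes to the guarantee. The upper bound applies to bounded counts as well, but we do not claim that it is sharp for integer outcomes.

### 4.3 Practical implementation for binary endpoints

**Prospective power for the population effect.** Identity (4) holds for every $\pi$ and $c$, so the prognostic model need not be consistent or calibrated.

1. Estimate $\Psi_0$, and choose the target $\Psi_1$. These determine $b_0$ and $b_1$.
2. Fit a score on one part of the historical data. Use it in place of $\mu_0$ to compute $c^*$ and the allocation (6), truncated away from 0 and 1.
3. Estimate the expectation in (4) by an average over the remaining historical data.
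4. Enroll $z^2\hat V/\Delta^2$ participants, where $\hat V$ is the resulting estimate of (4) or an upper confidence limit for it.

The analysis must account for the unequal assignment probabilities, as (1) does.

**Prospective power for the sample effect.** Clip the fitted score to an interval of length one half and randomize 1:1. By (7), the variance constant is at most four times the control-arm Brier score of the clipped score, plus a known multiple of the effect. The Brier score can be estimated on held-out historical data.

## 5. Numerical illustration

Table 1 evaluates the formulas for three populations, each with two risk groups and $\Psi_0=\Psi_1=0.1$. The last three columns give guaranteed sample sizes relative to an unadjusted trial. The 1:1 column is the largest value of $1-\operatorname{Var}(\mu_0+\mu_1)/(4\sigma_0^2)$ over $\mathcal C_{\rm bin}$, the best guarantee for (1) under equal allocation.

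| Control risks (shares) | $c^*$ | $\pi_1$ from (6) | Population, 1:1 | Population, optimal | Sample, optimal |
|---|---|---|---|---|---|
| 0.02, 0.18 (50%, 50%) | −0.229 | 0.64, 0.47 | 1.000 | 0.945 | 0.929 |
| 0.05, 0.30 (80%, 20%) | −0.249 | 0.57, 0.41 | 0.993 | 0.944 | 0.889 |
| 0.02, 0.42 (80%, 20%) | −0.172 | 0.68, 0.39 | 0.966 | 0.852 | 0.716 |

*Table 1. Relative sample sizes that guarantee power against every treatment.*

By Theorem 3, the last column equals the constant-effect value $1-R^2$. For the population effect, equal allocation secures little of that saving, while design (6) secures about half or more.

## 6. Discussion

What historical controls can guarantee depends on the endpoint and the estimand. For an unrestricted continuous endpoint and a population effect, every reduction in sample size rests on an assumption about the treatment. For a binary endpoint, part of the reduction can be secured by design alone. For the effect among the enrolled participants, often all of it can.

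These results have limits. The sample size statements are first-order in $\Delta$ and concern bounded outcomes, although Theorem 1(iii), (4) and (7) hold for every $n$. The power guarantee needs the trial's control law to be close to the planning class. If it is not, unequal allocation can lose power relative to 1:1, though the level is unaffected. A test of the sample effect need not have level $\alpha$ for the population effect. Finally, in Table 1 design (6) assigns high-risk patients to control more often, which will not always be acceptable.

Information-adaptive trials (Van Lancker et al., 2022) are complementary, since they can stop early when the variance proves favorable. Theorem 1 bounds the maximum enrollment that such a trial must be prepared to reach.

## Appendix A. Supporting lemma and proof of Theorem 1

Throughout, $x_a=\mathbb E[X_a\mid W]$ and $t_a=b_as_a$.

### A.1 Supporting lemma

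**Lemma 6.** *If $P$ has means $\Psi_1,\Psi_0$, then $Q_\bullet(P;\pi,u)\ge v_\bullet(P)$ for all measurable $(\pi,u)$, and $v_\bullet(P)$ is the infimum over continuous $(\pi,u)$. Moreover,*

$$
\inf_{(\pi,u)\ \mathrm{continuous}}\ \max_{P\in\mathcal C}Q_\bullet(P;\pi,u)=\max_{P\in\mathcal C}v_\bullet(P).
$$

*Proof.* Conditioning on $W$ gives

$$
Q_{\rm pop}=\mathbb E\Big[\frac{t_1^2}{\pi_1}+\frac{t_0^2}{\pi_0}+(x_1-x_0)^2+\frac{(u-\pi_0x_1-\pi_1x_0)^2}{\pi_0\pi_1}\Big].\tag{9}
$$

By Cauchy–Schwarz this is at least $\mathbb E[(t_0+t_1)^2+(x_1-x_0)^2]$, which equals (2). The bound is approached as $\delta\downarrow0$ by

$$
\pi_a=\frac{t_a+\delta}{t_0+t_1+2\delta},\qquad u=\pi_0x_1+\pi_1x_0.\tag{10}
$$

For fixed $\delta$ these functions are bounded, and $\pi_a$ is bounded away from zero. They are almost sure limits of continuous functions with the same bounds, so dominated convergence gives the same infimum over continuous pairs. Subtracting $\mathbb E(X_1-X_0)^2$ gives (3).

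The function $Q_\bullet$ is affine and continuous in $P$ on the compact convex set $\mathcal C$. It is continuous in $(\pi,u)$ for the uniform norm, and convex because $(x,y)\mapsto x^2/y$ is convex for $y>0$. Under these conditions Sion's (1958) theorem allows the infimum and the maximum to be exchanged. The maximum of $v_\bullet$ is attained because an infimum of continuous functions is upper semicontinuous. ∎

This also gives the upper bound in Theorem 1(iii).

### A.2 A procedure attaining the bound

Fix $\varepsilon>0$. Choose continuous $(\pi,u)$ with $\max_{\mathcal C}Q_\bullet\le V_\bullet+\varepsilon$, and put $m_a=\Psi_a+u/b_a$. Let $K$ be a closed disc centered at $(\Psi_1,\Psi_0)$ such that $r$ is continuously differentiable on a neighborhood of $K$.

For $P$ with means in $K$, take the inner product of $\nabla r$ at those means with one participant's contribution to $(\hat\Psi_1,\hat\Psi_0)$. Let $q_{\rm pop}(P)$ be the variance of this variable, and let $q_{\rm sam}(P)$ be its expected variance given $(W,Y(0),Y(1))$. Both are continuous in $P$, and $q_\bullet=Q_\bullet$ on $\mathcal C$.

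Let $\hat P^a$ be the empirical law of $(W,Y)$ in arm $a$, with weights proportional to $1/\pi_a(W_i)$. For $\eta>0$, let $\hat q$ be the supremum of $q_\bullet(P)$ over laws with means in $K$ and $d(P^a,\hat P^a)\le\eta$ for both $a$. Set $\hat q=0$ if there are none, or if an arm is empty. The test rejects when

$$
(\hat\Psi_1,\hat\Psi_0)\in K\quad\text{and}\quad\sqrt n(\hat\Psi-\psi_0)>z_{1-\alpha}\sqrt{\hat q+\varepsilon}.
$$

Since $\mathcal P$ is compact and membership in $\mathcal C$ depends only on the arm laws, the following holds for small $\eta$. Every law whose arm laws are within $3\eta$ of those of a member of $\mathcal C$ has means in the interior of $K$ and has $q_\bullet\le V_\bullet+2\varepsilon$. Fix such an $\eta$.

We claim that for small $\Delta$ both requirements hold for all $n\ge z^2(V_\bullet+3\varepsilon)/\Delta^2$. Otherwise one of them fails along a sequence with $\Delta\to0$ and $n\to\infty$. We may assume that the offending laws, or empirical laws of tables, satisfy $P_n\to P$.

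If the means of $P$ lie outside $K$, the failing requirement must be the level. But the rejection probability then tends to zero, a contradiction. If the means lie in $K$, the Lindeberg theorem and the delta method give

$$
\sqrt n\{\hat\Psi-\psi(P_n)\}\rightsquigarrow N(0,q_\bullet(P)).
$$

Chebyshev's inequality, applied to continuous test functions, gives $\hat P^a\to P^a$ in probability.

For a null sequence, $\hat q\ge q_\bullet(P)$ with probability tending to one. The upper limit of the rejection probability is thus at most

$$
\mathbb P\big\{N(0,q_\bullet(P))\ge z_{1-\alpha}\sqrt{q_\bullet(P)+\varepsilon}\big\}<\alpha .
$$

For an alternative sequence, $d(P,\mathcal C)\le\eta$. Hence $q_\bullet(P)\le V_\bullet+2\varepsilon$, and $\hat q\le V_\bullet+2\varepsilon$ with probability tending to one. The lower limit of the rejection probability is at least

$$
\mathbb P\big\{N(0,q_\bullet(P))>-z_{1-\gamma}\sqrt{V_\bullet+3\varepsilon}\big\}>1-\gamma .
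$$

Both cases contradict the choice of the sequence. This proves (ii) and the upper bounds in (i), since $N_\bullet$ is nondecreasing in $\eta$.

### A.3 Lower bound for the population effect

Take $P\in\mathcal C$ with $v=v_{\rm pop}(P)>0$. We may make the potential outcomes independent given $W$, since this changes neither arm law. Fix $\delta>0$ and take $\pi$ from (10). For small $|h|$, define $P_h$ by

$$
\frac{dP_h}{dP}=\{1+h(x_1-x_0)\}\Big\{1+h\frac{X_1-x_1}{\pi_1}\Big\}\Big\{1-h\frac{X_0-x_0}{\pi_0}\Big\}.
$$

The three factors tilt the laws of $W$, of $Y(1)$ given $W$, and of $Y(0)$ given $W$. We have $\psi(P_h)=\Psi+\dot\psi h+o(h)$, where

$$
\dot\psi=\mathbb E\big[(x_1-x_0)^2+t_1^2/\pi_1+t_0^2/\pi_0\big]\ge v .
$$

An outcome in arm $a$ carries conditional information $J_a=t_a^2/\pi_a^2$. In either arm this is at most $J=(t_0+t_1+2\delta)^2$. Put $I=\mathbb E[(x_1-x_0)^2+J]$, so that $I\to v$ as $\delta\downarrow0$.

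Under any design the assignment probabilities cancel from the likelihood ratio. Reveal first the covariates and then the outcomes in order. The score at $h=0$ is then a martingale, with variance at most $nI$. The Cramér–Rao inequality bounds the variance of an unbiased estimator below by $\dot\psi^2/(nI)$. Differentiation is justified because the likelihood ratio is a polynomial in $h$ with bounded coefficients. Letting $\delta\downarrow0$ completes the proof of (iii).

Now suppose procedures meet both requirements along a sequence with $\Delta\to0$ and $\sqrt n\Delta\to L\in(0,\infty)$. Append to each outcome a conditionally independent observation with law $N\big(h\sqrt{J(W_i)-J_{A_i}(W_i)},1\big)$, which the procedure ignores. The enlarged score, divided by $\sqrt n$, is a martingale $T_n$ with predictable variation

$$
\mathbb E(x_1-x_0)^2+n^{-1}\sum_iJ(W_i)\to I .
$$

Its increments before scaling have bounded fourth moments. The martingale central limit theorem gives $T_n\rightsquigarrow N(0,I)$ under $P$. A Taylor expansion shows that the log likelihood ratio at $h=c/\sqrt n$ is $cT_n-c^2I/2+o_P(1)$. Consequently every subsequential limit of the power functions is the power function of a test based on one observation from $N(c,1/I)$ (van der Vaart, 1998, Theorems 9.4 and 15.1).

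For large $n$, the value $c_0=-(\theta L+\delta)/\dot\psi$ gives a null law. The value $c_1=((1-\theta)L+\delta)/\dot\psi$ gives an alternative within any fixed $\eta>0$ of $\mathcal C$. When $\theta=1$ we may instead take $c_1=0$, which is admissible for $\eta=0$. The Neyman–Pearson lemma requires $(c_1-c_0)\sqrt I\ge z$. Thus $(L+2\delta)\sqrt I\ge zv$, and $\delta\downarrow0$ gives $L^2\ge z^2v$.

For $L^2<z^2v$ and small $\Delta$, there is therefore no procedure with $n=\lfloor L^2/\Delta^2\rfloor$. Maximizing over $P$ proves the lower bound.

### A.4 Lower bound for the sample effect

We draw a random table and show that, under any design, its effect contains a Gaussian component independent of the decision. This adapts the Bayesian proof of the Hájek–Le Cam convolution theorem to the missing potential outcomes.

Fix $\eta>0$ and $0<v<V_{\rm sam}$. Suppose procedures meet both requirements along a sequence with $\Delta\to0$ and $\sqrt n\Delta\to L\in(0,\infty)$. As in A.3, it suffices to show that $L^2\ge z^2v$.

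**Step 1: reduction to finitely many strata.** Start from a maximizer of $v_{\rm sam}$ in $\mathcal C$ and round $W$ to a finite $\eta/2$-net. By Lemma 6 this cannot decrease $v_{\rm sam}$, because it restricts the available pairs $(\pi,u)$. In each stratum $w$, mix the joint law of the potential outcomes with the product $\Pi_w$ of its marginals, giving $\Pi_w$ a small weight $\delta>0$.

We obtain a law $P$ with means $\Psi_1,\Psi_0$ and finitely many strata of probabilities $p_w>0$. It satisfies

$$
d(P,\mathcal C)<\eta,\qquad v_{\rm sam}(P)>v,\qquad P(\cdot\mid w)\ge\delta\,\Pi_w .
$$

**Step 2: a random table.** Call $j=(w,a)$ a cell, and let $j'=(w,1-a)$. Define two mean-zero functions of $Y(a)$ in stratum $w$:

$$
e_j=X_a-x_a(w),\qquad f_j=\mathbb E[e_{j'}\mid W=w,Y(a)].
$$

Let $H_j$ be their span, with the $L^2$ inner product of the law of $Y(a)$ given $w$. Then $\|e_j\|=t_a(w)$, and $\langle e_j,f_j\rangle=C_w$, where $C_w=\operatorname{Cov}(X_0,X_1\mid w)$. For $h\in\bigoplus_jH_j$, keep the stratum probabilities and set

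$$
dP_{h,n}(\cdot\mid w)=dP(\cdot\mid w)+n^{-1/2}\{h_{w0}(y_0)+h_{w1}(y_1)\}\,d\Pi_w .
$$

By Step 1 this is a probability law for large $n$, uniformly over bounded $h$. Whenever it is not, use $P$ instead. The outcome law in cell $j$ has density $1+h_j/\sqrt n$ relative to its law under $P$.

Draw $h$ from a centered Gaussian with covariance $\ell^{-1}$ times the identity, where $\ell>0$ is chosen in Step 4. Then draw the $n$ rows of the table independently from $P_{h,n}$. Let $P_n$ be their empirical law, and put $S_n=n^{-1/2}\sum_i(X_{1i}-X_{0i})$.

Given $h$, the variable $S_n$ has a normal limit whose mean is linear in $h$ and whose variance is free of $h$. Hence, unconditionally, for some $\Sigma^2$,

$$
S_n\rightsquigarrow N(0,\Sigma^2),\qquad d(P_n,P)=o_P(1),\qquad\sqrt n\{\psi(P_n)-\Psi\}=S_n+o_P(1).\tag{11}
$$

**Step 3: the law of $S_n$ given the data.** The data here include the seed. Let $\lambda_j$ be the fraction of participants observed in cell $j$. For bounded $g$, the sum of $g(Y_i)$ over that cell, centered by its conditional means, is a martingale with bounded increments. Under any design, therefore,

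$$
n^{-1}\sum_{i\in j}g(Y_i)=\lambda_j\,\mathbb E_P[g(Y(a))\mid w]+O_P(n^{-1/2}).\tag{12}
$$

This holds for each fixed $h$, and hence for random $h$. Define $T_j\in H_j$ by $\langle T_j,g\rangle=n^{-1/2}\sum_{i\in j}g(Y_i)$ for $g\in H_j$. By (12), $T_j=O_P(1)$, and uniformly over bounded $h$ the observed log likelihood ratio is

$$
\sum_j\big\{\langle T_j,h_j\rangle-\tfrac12\lambda_j\|h_j\|^2\big\}+o_P(1).
$$

Compare the posterior of $h$ with the Gaussian law under which the $h_j$ are independent, with means $T_j/(\lambda_j+\ell)$ and covariances $(\lambda_j+\ell)^{-1}$ times the identity. On bounded sets their densities are proportional up to a factor $1+o_P(1)$. The Gaussian law is tight in probability because $T_j=O_P(1)$ and $\ell>0$. The posterior is tight in probability because its average is the prior. Their total variation distance is therefore $o_P(1)$.

Given $h$ and the data, the missing potential outcomes are independent, because the design uses only observed quantities. For a participant observed in cell $j$ with outcome $y$, the missing $e_{j'}$ has mean

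$$
\frac{f_j(y)+n^{-1/2}\langle h_{j'},e_{j'}\rangle}{1+n^{-1/2}h_j(y)}
=f_j(y)+\frac{\langle h_{j'},e_{j'}\rangle-h_j(y)f_j(y)}{\sqrt n}+O(n^{-1}).
$$

Its variance is within $O(n^{-1/2})$ of its conditional variance under $P$. Summing and using (12), we find that $S_n$, given $h$ and the data, has mean

$$
B_n^0+\sum_{j=(w,a)}(2a-1)\langle h_j,\ \lambda_{j'}e_j+\lambda_jf_j\rangle+o_P(1),
$$

where $B_n^0$ depends only on the data. Its variance is $\sum_j\lambda_j(\|e_{j'}\|^2-\|f_j\|^2)+o_P(1)$.

The independent summands are $O(n^{-1/2})$, so the conditional characteristic function is Gaussian up to $O(n^{-1/2})$. Integrating over the posterior gives, for each real $\xi$,

$$
\mathbb E[e^{i\xi S_n}\mid\text{data}]=\exp\{i\xi B_n-\tfrac12\xi^2U_\ell(\lambda)\}+o_P(1).\tag{13}
$$

Here $B_n$ depends only on the data, and

$$
U_\ell(\lambda)=\sum_j\Big\{\frac{\|\lambda_{j'}e_j+\lambda_jf_j\|^2}{\lambda_j+\ell}+\lambda_j\big(\|e_{j'}\|^2-\|f_j\|^2\big)\Big\}.
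$$

**Step 4: a bound valid for every allocation.** Let $\Lambda=\{\lambda\ge0:\lambda_{w0}+\lambda_{w1}=p_w\text{ for all }w\}$. If $\lambda\in\Lambda$ and both fractions in stratum $w$ are positive, the contribution of that stratum to $U_\ell$ increases, as $\ell\downarrow0$, to

$$
p_w\Big(\frac{\lambda_{w0}}{\lambda_{w1}}t_1^2+\frac{\lambda_{w1}}{\lambda_{w0}}t_0^2+2C_w\Big)\ge2p_w(t_0t_1+C_w).
$$

If $\lambda_{wa}=0$, the limit is infinite unless $t_a=0$. In that case $C_w=0$, and the same lower bound holds trivially.

Thus the continuous functions $U_\ell$ increase on the compact set $\Lambda$ to a limit that is at least $v_{\rm sam}(P)>v$. We can therefore choose $\ell>0$ and $v'>v$ with $U_\ell>v'$ on $\Lambda$. The observed $\lambda$ is within $o_P(1)$ of $\Lambda$, so $U_\ell(\lambda)>v'$ with probability tending to one. With (11) and (13), this also gives $\Sigma^2\ge v'>v$.

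**Step 5: reduction to a normal testing problem.** Let $D_n\in\{0,1\}$ be the decision of the test. Put

$$
S_n'=B_n+\sqrt{(U_\ell(\lambda)-v)_+}\;G',
$$

where $G'$ is an independent standard normal variable. By (13), for $k=0,1$,

$$
\mathbb E[1(D_n=k)e^{i\xi S_n}]=e^{-v\xi^2/2}\,\mathbb E[1(D_n=k)e^{i\xi S_n'}]+o(1).
$$

Summing over $k$ shows that $S_n'\rightsquigarrow N(0,\Sigma^2-v)$. Along a subsequence, $(D_n,S_n')\rightsquigarrow(D,S')$. The same identity then gives $(D_n,S_n)\rightsquigarrow(D,S)$, where $S=S'+\sqrt v\,G$ and $G$ is standard normal and independent of $(D,S')$.

Given $S=s$, the variable $S'$ has law $N(\zeta s,\zeta v)$, with $\zeta=1-v/\Sigma^2\in(0,1)$. Also, $D$ is independent of $S$ given $S'$. Hence $\beta(s)=\mathbb P(D=1\mid S=s)$ is the power function of a test in this normal family. In particular, it is continuous.

The level requirement holds table by table. By (11), every compact interval $E\subset(-\infty,-\theta L)$ therefore satisfies

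$$
\mathbb P(D_n=1,\ S_n\in E)\le\alpha\,\mathbb P(S_n\in E)+o(1).
$$

It follows that $\beta(-\theta L)\le\alpha$. In the same way, the power requirement and $d(P,\mathcal C)<\eta$ give $\beta((1-\theta)L)\ge1-\gamma$. The Neyman–Pearson lemma now yields $\zeta L/\sqrt{\zeta v}\ge z$, and so $L^2\ge z^2v$. This completes the proof of Theorem 1. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

(i) Up to a constant, $b_1\hat\Psi_1-b_0\hat\Psi_0$ is the average of

$$
\frac{b_1A(Y-\frac12)}{\pi_1}-\frac{b_0(1-A)(Y-c)}{\pi_0}.
$$

Its mean is $-b_1(\frac12-\Psi_1)-b_0(\Psi_0-c)$. Since $(Y-\frac12)^2=\frac14$, its second moment is the expectation in (4).

(ii) We have $\nu_c^2=s_0^2+(\mu_0-c)^2=\mathbb E[(Y(0)-c)^2\mid W]$. Since $s_0>0$, the function $F$ is differentiable and strictly convex. Since $|1-2\Psi_1|<1$, it tends to infinity as $|c|\to\infty$. It therefore has a unique minimizer $c^*$. Write $\nu=\nu_{c^*}$.

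Under (6), the expectation in (4) is $\mathbb E(b_1/2+b_0\nu)^2$. Substituting $\mathbb E\nu^2=\sigma_0^2+(\Psi_0-c^*)^2$ and $\frac14-(\frac12-\Psi_1)^2=\sigma_1^2$ shows that (4) equals the right side of (5). By Lemma 6, this bounds $V_{\rm pop}$ from above.

For the reverse inequality, take

$$
\mu_1=\frac12-\frac{\mu_0-c^*}{2\nu}\in(0,1),\qquad\text{so that}\qquad s_1=\frac{s_0}{2\nu}.
$$

The equation $F'(c^*)=0$ says that $\mathbb E\mu_1=\Psi_1$, so this law belongs to $\mathcal C_{\rm bin}$. For it,

$$
2\{\mathbb E[s_0s_1]-\operatorname{Cov}(\mu_0,\mu_1)\}=\mathbb E\frac{s_0^2+(\mu_0-c^*)^2}{\nu}-(1-2\Psi_1)(\Psi_0-c^*)=F(c^*).
$$

Now (2) gives (5).

(iii) A constant $\mu_1$ gives $V_{\rm pop}\ge b_0^2\sigma_0^2+b_1^2\sigma_1^2\ge V_{\rm un}/2$. By Jensen's inequality,

$$
F(c)\le\bar F(c):=\sqrt{\sigma_0^2+(\Psi_0-c)^2}-(1-2\Psi_1)(\Psi_0-c).
$$

The minimum of $\bar F$ is $2\sigma_0\sigma_1$, attained at $\bar c=\Psi_0-\sigma_0(1-2\Psi_1)/(2\sigma_1)$. Hence $V_{\rm pop}\le V_{\rm un}$.

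Jensen's inequality is strict at $\bar c$ unless $\mu_0$ is constant or $\bar c=\frac12$. The latter is equivalent to $\Psi_0=1-\Psi_1$, because $(2p-1)/\sqrt{p(1-p)}$ is strictly increasing. In these two cases, $v_{\rm pop}=V_{\rm un}$ is attained by $\mu_1=\Psi_1$ and by $\mu_1=1-\mu_0$, respectively.

(iv) Here $\bar c=2p-\frac12$ and $\nu_{\bar c}^2=\frac14+2(1-2p)(\mu_0-p)$. Expanding the square root gives

$$
F(\bar c)=\bar F(\bar c)-4(1-2p)^2\operatorname{Var}\mu_0+o(\operatorname{Var}\mu_0).
$$

Near $\bar c$, the first two derivatives of $F-\bar F$ are $O(\operatorname{Var}\mu_0)$, while $\bar F''(\bar c)>0$. Minimizing over $c$ thus changes the value by $O((\operatorname{Var}\mu_0)^2)$. Substitute in (5) and divide by $V_{\rm un}=4b_0^2p(1-p)$. ∎

### B.2 Proof of Theorem 3

By rescaling $r$, we may take $b=1$.

(ii) A participant contributes $2(y_1-\rho)$ or $-2(y_0-\rho)$ with equal probability, which has variance $(y_0+y_1-2\rho)^2$. The difference between this variance and $4(y_0-\rho)^2$ is zero if $y_0=y_1$. It is $1-4\rho$ if $(y_0,y_1)=(0,1)$, and $4\rho-3$ if $(y_0,y_1)=(1,0)$. For $l\le\rho\le l+\frac12$ it follows that

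$$
(y_0+y_1-2\rho)^2\le4(y_0-\rho)^2+(1-4l)(y_1-y_0).\tag{14}
$$

Summing over participants gives (7).

(i) The choice $Y(1)=Y(0)$ gives $v_{\rm sam}=4\kappa_0^2$. If $\operatorname{sp}(\mu_0)\le\frac12$, take expectations in (14) with $\rho=\mu_0$. This gives $Q_{\rm sam}\le4\kappa_0^2$ on $\mathcal C_{\rm bin}$, and Lemma 6 gives equality.

If $\operatorname{sp}(\mu_0)>\frac12$, choose covariate sets $B_-,B_+$ of positive probability on which $\mu_0$ is bounded away from 0 and 1, with $\inf_{B_+}\mu_0-\sup_{B_-}\mu_0>\frac12$. For small $h\ge0$, let

$$
\mu_1=\mu_0+h\big\{1_{B_-}/P(B_-)-1_{B_+}/P(B_+)\big\}.
$$

Couple the outcomes so that $\mathbb E[Y(0)Y(1)\mid W]=\min(\mu_0,\mu_1)$. This law is in $\mathcal C_{\rm bin}$, and

$$
v_{\rm sam}=\mathbb E\big[2s_0s_1+2\min(\mu_0,\mu_1)-2\mu_0\mu_1\big].
$$

As a function of $\mu_1$, the integrand has right derivative $1-4\mu_0$ and left derivative $3-4\mu_0$ at $\mu_1=\mu_0$. The right derivative of $v_{\rm sam}$ at $h=0$ is therefore

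$$
4\{\mathbb E[\mu_0\mid B_+]-\mathbb E[\mu_0\mid B_-]\}-2>0 .
$$

Hence $V_{\rm sam}>4\kappa_0^2$.

(iii) Use the test of A.2 for the sample effect, with $\pi_1=\frac12$ and $m_0=m_1=\mu_0$. The proof of its level is unchanged. Under population sampling, the limiting variance of $\hat\Psi$ is $q_{\rm pop}(P)$. The argument in A.2 therefore gives the required power once $\sqrt n\Delta$ is at least the supremum of

$$
z_{1-\alpha}\sqrt{q_{\rm sam}(P')+\varepsilon}+z_{1-\gamma}\sqrt{q_{\rm pop}(P)+\varepsilon}.
$$

The supremum is over $P$ with $d(P,\mathcal C_{\rm bin})\le\eta$ and $P'$ whose arm laws are within $2\eta$ of those of $P$.

As $\eta\downarrow0$, limits of such pairs lie in $\mathcal C_{\rm bin}$ and have the same arm laws, hence the same $Q_{\rm pop}$. Write $T=Y(1)-Y(0)$, so that $T^2=|T|$. By concavity of the square root, the limiting supremum is at most

$$
z\max_{\mathcal C_{\rm bin}}\sqrt{Q_{\rm pop}-(z_{1-\alpha}/z)\,\mathbb E|T|+\varepsilon}.
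$$

Since $\mathbb ET=0$, we have

$$
Q_{\rm pop}=4\kappa_0^2-4\mathbb E[T\mu_0]\le4\kappa_0^2+2\operatorname{sp}(\mu_0)\,\mathbb E|T|.
$$

Under the stated condition, the limiting supremum is thus at most $z\sqrt{4\kappa_0^2+\varepsilon}$. As $\varepsilon$ is arbitrary, the claim follows. ∎

### B.3 Proof of Theorem 4

For $P\in\mathcal C_\tau$, put $x=\kappa_1/\sigma_1$ and $y=\operatorname{Cov}(\mu_0,\mu_1)/(R\sigma_0\sigma_1)$. Cauchy–Schwarz gives $x^2+y^2\le1$. For every coupling it also gives

$$
\mathbb E\operatorname{Cov}(Y(0),Y(1)\mid W)\le\mathbb E[s_0s_1]\le\kappa_0\kappa_1=\sigma_0\sigma_1x\cos\chi .
$$

The correlation constraint therefore implies $x\cos\chi+y\sin\chi\ge\cos\omega$. Moreover,

$$
\mathbb E[s_0s_1]-\operatorname{Cov}(\mu_0,\mu_1)\le\sigma_0\sigma_1(x\cos\chi-y\sin\chi),\qquad v_{\rm sam}\le4b_0b_1\kappa_0\sigma_1x .
$$

The constraints define a cap of the unit disc, whose extreme points are $(\cos\varphi,\sin\varphi)$ with $|\varphi-\chi|\le\omega$. Both upper bounds are linear in $(x,y)$. The first is maximized at $\varphi=\max(\chi-\omega,-\chi)$ and the second at $\varphi=(\chi-\omega)_+$, giving the stated values.

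Both angles lie in $[-\chi,\chi]$. The outcome $Y(1)=Y_\varphi$ has mean $\Psi_1$, variance $\sigma_1^2$ and correlation $\cos(\chi-\varphi)\ge\tau$ with $Y(0)$. It attains equality in the corresponding bound. Finally, $2\chi>\omega$ is equivalent to $\tau>\cos2\chi=1-2R^2$. ∎

### B.4 Proof of Theorem 5

On $t>\operatorname{ess\,inf}\mu_0$, the ratio

$$
\frac{\kappa_0^2+\operatorname{Var}[(t-\mu_0)_+]}{\{\mathbb E(t-\mu_0)_+\}^2}
$$

is continuous, with limits $\infty$ and $0$ at the two ends. It therefore equals $\sigma_1^2/\Psi_1^2$ for some $t$, which determines $k$.

For the stated $(\pi,u)$ and fixed $\Psi_1,\sigma_1$, the variance $Q_{\rm pop}$ depends on the treated law only through the term $-2b_0b_1\mathbb E[gY(1)]$. This term is nonpositive when $Y(1)\ge0$. It vanishes for the real-valued outcome

$$
Y^\dagger=k(t-\mu_0)_++k\{Y(0)-\mu_0\},
$$

which has mean $\Psi_1$ and variance $\sigma_1^2$. For $Y^\dagger$ we have $\pi_0t_1=\pi_1t_0$ and $u=\pi_0x_1+\pi_1x_0$. By (9), its variance satisfies

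$$
v_{\rm pop}=Q_{\rm pop}=\frac{b_0^2\sigma_0^2}{\pi_0}+\frac{b_1^2\sigma_1^2}{\pi_1}-\frac{\operatorname{Var}u}{\pi_0\pi_1},
$$

which is the right side of (8). This proves the guarantee.

For sharpness, take $\mu_1=(1-\delta)k(t-\mu_0)_++\delta\Psi_1$ and $s_1=k_\delta s_0$. Choose $k_\delta$ to keep the total variance equal to $\sigma_1^2$, so that $k_\delta\to k$ as $\delta\downarrow0$. These conditional moments are realized by a law on the two points $0$ and $\mu_1+s_1^2/\mu_1$. Since $\mu_1\ge\delta\Psi_1$, this law is bounded, and it belongs to the planning class for large $M$. By (2), its value of $v_{\rm pop}$ converges to that of $Y^\dagger$ as $\delta\downarrow0$. ∎
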